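# Gradient explosion in batch-normalized networks with large batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients in randomly initialized batch-normalized networks grow exponentially with depth. The known growth rate comes from mean-field theory, which sends the width $d$ to infinity at fixed batch size $n$. That rate is smallest for linear activations, where it is about $1/n$ per layer, which suggests that large batches remove the problem. We determine the rate for linear activations and Gaussian weights when the batch grows with the width, so that its samples stay correlated at large depth. At depths proportional to $\sqrt d$, the squared gradient grows at the asymptotic rate $\gamma/\sqrt d$ per layer, where $\gamma$ solves an explicit scalar equation. The mean-field rate is recovered as $n/\sqrt d\to0$. For well-conditioned batches with $n\ge2\sqrt d$, the rate saturates at the universal value $\gamma_\star=0.180\ldots$, which is its minimum. In particular, at $n=d$ the true rate exceeds the mean-field prediction by a factor of order $\sqrt d$.

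## I. Introduction

The theory of signal propagation in random networks usually sends the width to infinity while the number of inputs stays fixed [1]. For networks with batch normalization [2], this is a real restriction. Each layer couples all inputs in a batch, and in practice the batch size $n$ is often comparable to the width $d$. To know how deep such a network can be before its gradients become unusable, one needs a theory in which $n$ and $d$ grow together.

The standard account is the mean-field theory of Yang et al. [3]. They showed that, once the batch reaches a permutation-symmetric fixed point, gradients grow exponentially whatever the activation function. Growth is slowest for linear activations, where each layer multiplies the squared gradient by $(n-2)/(n-3)$. On this account, enlarging the batch postpones the explosion indefinitely. Meterez et al. [4] proved that with *orthogonal* weights, linear activations and $n=d$, the expected log-gradient is bounded uniformly in depth. For Gaussian weights they observed exponential growth and attributed it to the mean-field theorem. However, that theorem does not cover $n=d$. To our knowledge, neither the rate nor its order of magnitude was known in this regime.

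Work on the forward pass gives reason to doubt the extrapolation. Daneshmand et al. [5] proved, under technical assumptions, that linear batch-normalized networks with weak residual branches keep an effective rank of at least order $\sqrt d$. They observed the same scaling without skip connections. Later comparisons between finite and infinite width assume either a lower bound on the smallest singular value of the representations [6] or geometric ergodicity [7]. These results do not give a growth rate for gradients.

Here we find that rate. For a well-conditioned batch with $n\ge2\sqrt d$, propagating a gradient through $t\sqrt d$ layers multiplies its squared norm by $e^{\gamma_\star t+o(t)}$, as $d\to\infty$ and then $t\to\infty$. The constant is defined by

$$
\int_0^\infty \frac{1+2h}{(1+h)^3}\,e^{-\gamma_\star h}\,dh=1 .
$$

We also find the whole crossover from this value to the mean-field rate. The usable depth is therefore of order $\sqrt d$, however large the batch. In networks without batch normalization, by comparison, finite-width effects on a fixed set of inputs appear at depth of order $d$ [8, 9].

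The proof treats the preactivations of each layer as a Gaussian matrix with correlated samples. A perturbation is described by a two-resolvent trace, which we split into a disconnected part and a resummed connected part. Atanasov et al. [10] use such a splitting for ridge regression with correlated samples. In our setting the correlations evolve with depth, and the resummation becomes a renewal equation. We pass to the limit by tightness and solve it by characteristics, as is standard for eigenvalue diffusions [11, 12]. All estimates specific to the network are proved below.

## II. Setup and notation

We study the network of [6]. The input batch is a deterministic matrix $H_0\in\mathbb R^{d\times n}$ with $\|H_0\|_F=1$, and

$$
H_{\ell+1}=d^{-1/2}\,\mathrm{BN}(W_\ell H_\ell),\qquad \mathrm{BN}(Z)=\mathrm{diag}(ZZ^\top)^{-1/2}Z .
$$

The weights $W_\ell\in\mathbb R^{d\times d}$ have independent standard Gaussian entries. Centered rows stay centered, so subtracting the batch mean in every layer only amounts to centering $H_0$.

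We measure gradients by the **squared Jacobian norm**

$$
G(\ell,L)=\left\|\partial H_L/\partial W_\ell\right\|_F^2 .
$$

This is the mean squared gradient at $W_\ell$ produced by a standard Gaussian error signal at layer $L$.

Put $s=\sqrt d$, $\langle\,\cdot\,\rangle=s^{-1}\mathrm{Tr}(\cdot)$ and $X=sHH^\top$. We describe the spectrum by the probability measure $\nu$ on $[0,\infty)$ with

$$
\nu(P)=\langle XP(X)\rangle .
$$

Its mean is $a=\nu(x)$, and $s/a$ is the effective rank used in [5].

**Assumption on the inputs.** As $d\to\infty$, the operator norm $\|X_0\|$ stays bounded and the measure $\nu$ of $H_0$ converges weakly to some $\nu_0$. We call

$$
\rho=\int x^{-1}\,d\nu_0\in(0,\infty]
$$

the **rescaled batch size**. If $\rho<2$, we also assume $\int x^{-2}\,d\nu_0<\infty$.

For orthogonal inputs of equal length, or typical i.i.d. Gaussian inputs, $\rho=\lim n/\sqrt d$ and $\nu_0=\delta_{1/\rho}$. The case $n=d$ has $\rho=\infty$.

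## III. Deterministic equivalents across depth

We first compute the effect of one layer on a perturbation. We then accumulate this effect over order $\sqrt d$ layers.

### A. One layer

Let $\dot H$ be an infinitesimal perturbation of $H$, and put

$$
M=s\dot HH^\top,\qquad D=M+M^\top,\qquad \Omega=s\dot H\dot H^\top .
$$

Thus $D$ is the perturbation of $X$. Normalization forces $\mathrm{Tr}\,D=0$. For polynomials $P,Q$, define

$$
\theta(P)=\langle DP(X)\rangle,\qquad \alpha(P)=\langle\Omega P(X)\rangle,\qquad \Gamma(P,Q)=\langle DP(X)DQ(X)\rangle .
$$

Here $\alpha$ is a positive measure on $[0,\infty)$, and $\Gamma$ is a symmetric positive measure on $[0,\infty)^2$. We write

$$
A=\alpha(1)=\|\dot H\|_F^2,\qquad \sigma=\tfrac12\Gamma(1,1).
$$

The evolution involves two operators and a bilinear form, all depending on $\nu$:

$$
\mathcal TP=2(a-x)(xP)'+\partial_x\!\int\frac{xP(x)-yP(y)}{x-y}\,\nu(dy),\qquad \mathcal L=\mathcal T-2x,
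$$

$$
J(P,Q)=P(0)\,\nu(xQ)+Q(0)\,\nu(xP).
$$

**Lemma III.1.** *Let $H,\dot H$ have any number of rows, with $\|H\|_F=1$ and $\mathrm{Tr}\,D=0$. Suppose $\|X\|,A\le\Lambda$, where $1\le\Lambda\le\sqrt s$. Let $O$ be one of $\nu(P),\theta(P),\Gamma(P,Q),\alpha(P)$, and let $O'$ be its value after one layer with $d$ units. For a constant $C=C(P,Q)$ and all $s\ge C$,*

$$
\left|\mathbb EO'-O-s^{-1}\mathcal DO\right|+\mathrm{Var}\,O'\le C\Lambda^Cs^{-2},
$$

*where*

$$
\begin{aligned}
\mathcal D\nu(P)&=\nu(\mathcal TP),\\
\mathcal D\theta(P)&=\theta(\mathcal LP)+4\theta(x)\nu(P),\\
\mathcal D\Gamma(P,Q)&=\Gamma(\mathcal LP,Q)+\Gamma(P,\mathcal LQ)+\sigma J(P,Q)+\Theta(P,Q),\\
\mathcal D\alpha(P)&=\alpha(\mathcal TP)-2\Gamma(P,1)+\sigma P(0)+2\langle P(X)DM\rangle+2\theta(x)\theta(P).
\end{aligned}
$$

*The bilinear form $\Theta$ is given by*

$$
\Theta(x^j,x^k)=8\theta(x)\theta(x^{j+k+1})+\sum_{u=0}^j\sum_{v=0}^k\theta(x^{u+v})\,\theta(x^{j+k-u-v}).
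$$

*Proof.* See Appendix A. ∎

To study $G(\ell,L)$, we perturb $W_\ell$ in the direction of an independent standard Gaussian matrix $\dot W$. This is the same as feeding

$$
H=\begin{pmatrix}H_\ell\\0\end{pmatrix},\qquad \dot H=\begin{pmatrix}0\\H_\ell\end{pmatrix}
$$

into a layer with weights $(W_\ell,\dot W)$. The initial conditions are therefore exactly

$$
\theta=0,\qquad\alpha=\delta_0,\qquad\Gamma=J. \tag{1}
$$

Averaging $A$ at layer $L$ over $\dot W$ gives $G(\ell,L)$.

### B. Many layers

From now on, $t$ denotes layer $\lfloor ts\rfloor$, and the perturbation starts at layer $\lfloor\tau s\rfloor$.

**Proposition III.2.** *On each bounded interval of $t$, the paths of these observables are tight as $d\to\infty$. In every limit point, they are Lipschitz and the measures $\nu_t,\alpha_t,\Gamma_t$ have uniformly bounded supports. The path $\nu_t$ is deterministic and depends only on $\nu_0$. For all smooth $P,Q$ and almost every $t$,*

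$$
\begin{aligned}
\tfrac{d}{dt}\nu(P)&=\nu(\mathcal TP), &&\text{(2a)}\\
\tfrac{d}{dt}\Gamma(P,Q)&=\Gamma(\mathcal LP,Q)+\Gamma(P,\mathcal LQ)+\sigma J(P,Q), &&\text{(2b)}\\
\tfrac{d}{dt}\alpha(P)&\le\alpha(\mathcal TP)-2\Gamma(P,1)+\sigma P(0)+2\sqrt{A\,\Gamma(xP^2,1)}, &&\text{(2c)}\\
\tfrac{d}{dt}A&\le2aA-\sigma. &&\text{(2d)}
\end{aligned}
$$

*The first relation holds for $t\ge0$. The others hold for $t\ge\tau$, starting from (1).*

*Proof.* See Appendix B. ∎

The first two terms of (2b) are **disconnected**, since they evolve the two test functions separately. The last term is **connected**. It arises because a perturbation changes the normalizer of every neuron, and these changes act as a fresh perturbation of the weights, of strength $\sigma$.

### C. A depth-dependent ridge

For an inverse ridge parameter $w\ge0$, define

$$
\psi=\frac1{1+wx},\qquad\varphi=w\psi,\qquad F_t(w)=\nu_t(\varphi),\qquad c(t,w)=2+2a(t)w-wF_t(w).
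$$

Thus $F$ is the number of degrees of freedom of $X$ at ridge $1/w$, divided by $s$. Substitution into the definition of $\mathcal T$ gives

$$
\mathcal T\psi=c\,\partial_w\psi+(2a-F)\psi,\qquad \mathcal T\varphi=c\,\partial_w\varphi-2\psi,\qquad \mathcal L\varphi=c\,\partial_w\varphi-2. \tag{3}
$$

We can absorb the derivatives by letting the ridge vary along the **characteristics** $dw/du=-c(u,w)$. By (2a), the quantities $f=F_u(w)$ and $Y=\nu_u(\psi)$ then satisfy

$$
f=wY,\qquad \frac{df}{du}=-2Y,\qquad\frac{dY}{du}=(2a-f)Y. \tag{4}
$$

Characteristics extend backward to $u=0$ and stay nonnegative, because $c\le2+2aw$ and $c(u,0)=2$.

The forward pass relaxes to a state that depends only on $\rho$. Define

$$
r=\min(\rho,2),\qquad a_*=\frac1r+\frac r4,\qquad y_*(f)=1-a_*f+\frac{f^2}{4}.
$$

**Proposition III.3.** *As $t\to\infty$, we have $a(t)\to a_*$ and $F_t\to F_*$ locally uniformly, where $F_*(w)$ is the solution in $[0,r)$ of $f=w\,y_*(f)$.*

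*Proof.* See Appendix C. ∎

## IV. The growth of gradients

### A. Warm-up: uncorrelated samples

Taking $P=Q=1$ in (2b) gives

$$
\frac{d\sigma}{dt}=5a\sigma-4\Gamma(x,1). \tag{5}
$$

In the mean-field picture, the samples are orthogonal and the perturbation is orthogonal to their span. Then $a=s/n$ and $\Gamma(x,1)=a\sigma$, so (5) gives growth at rate $1/n$ per layer, in agreement with [3]. Both orthogonality properties fail when $n$ is of order $\sqrt d$, so we must solve (2b) in full.

### B. The renewal equation

Let $w(u,t)$ be the characteristic with $w(t,t)=0$. Write $f(u,t)$, $Y(u,t)$, $\psi_{u,t}$ and $\varphi_{u,t}$ for the corresponding quantities, and put

$$
\omega(u,t)=\exp\int_u^t\partial_wc\big(v,w(v,t)\big)\,dv,\qquad K(u,t)=\omega(u,t)^2\,\nu_u(x\psi_{u,t}^2).
$$

**Theorem IV.1.** *As $d\to\infty$, $\sigma$ converges in probability to the solution of*

$$
\boxed{\;\sigma(t)=K(\tau,t)+\int_\tau^tK(u,t)\,\sigma(u)\,du.\;} \tag{6}
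$$

*Proof.* Suppose that $P_v$ and $Q_v$ are both annihilated by $\partial_v+\mathcal L$. By (1) and (2b),

$$
\Gamma_u(P_u,Q_u)=J_\tau(P_\tau,Q_\tau)+\int_\tau^uJ_v(P_v,Q_v)\,\sigma(v)\,dv. \tag{7}
$$

Differentiate the last identity of (3) in $w$, using $\partial_w\varphi=\psi^2$. This shows that

$$
N_v=\omega(v,t)\,\psi_{v,t}^2
$$

is such a solution, with $N_t=1$. Taking $P=Q=N$ and $u=t$ in (7) gives (6). Its kernel is continuous and deterministic, so the solution is unique and all limit points agree. ∎

### C. The explosion rate

Let $g$ solve $g'=1-2a_*g+g^2$ with $g(0)=0$. Define $\gamma=\gamma(\rho)>0$ by

$$
\boxed{\;\int_0^\infty K_*(h)\,e^{-\gamma h}\,dh=1,\qquad K_*=(1-g^2)(a_*-g).\;} \tag{8}
$$

We can now state the main result.

**Theorem IV.2.** *Fix $\tau>0$. For every $\varepsilon>0$ and every sufficiently large $t$,*

$$
\lim_{d\to\infty}\mathbb P\Big(e^{(\gamma-\varepsilon)t}\le G\big(\lfloor\tau\sqrt d\rfloor,\lfloor t\sqrt d\rfloor\big)\le e^{(\gamma+\varepsilon)t}\Big)=1 .
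$$

*The same holds for $\tau=0$ if $\nu_0\ne\delta_0$.*

*Proof.* See Appendix D. ∎

**Proposition IV.3.** *Equation (8) has a unique positive solution. It decreases strictly in $\rho\in(0,2]$, and $\rho\gamma(\rho)\to1$ as $\rho\to0$. For all $\rho\in[2,\infty]$, it equals $\gamma_\star$.*

*Proof.* The function $g$ increases from $0$ to $r/2\le1$. For $\rho\ge2$ we have $a_*=1$ and $g=h/(1+h)$, so

$$
K_*(h)=\frac{1+2h}{(1+h)^3},\qquad\int_0^\infty K_*=\frac32 .
$$

Decreasing $\rho$ below $2$ increases $a_*$. This decreases $g$ and strictly increases $K_*$ pointwise. Hence $K_*$ is always bounded, with integral greater than one, which gives existence, uniqueness and monotonicity. Finally, for $\rho<2$,

$$
(1-\rho^2/4)^2\le\rho K_*\le1+\rho^2/4,
$$

and by (8) the same bounds hold for $\rho\gamma$. ∎

The number $3/2$ explains why large batches do not stop the explosion. The direct effect of a perturbation on the normalizers decays with depth, but it creates new perturbations whose total strength is $3/2$ times its own.

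In terms of the exponential integral $E_1$, the constant solves $(4+\gamma)\big(1-\gamma e^\gamma E_1(\gamma)\big)=3$. Numerically,

$$
\boxed{\;\gamma_\star=0.180\ldots\;}
$$

Mean-field theory thus errs in both directions. At $n=2\sqrt d$ it predicts the rate $0.5/\sqrt d$, which is too large. At $n=d$ it predicts $1/d$, which is too small by a factor of order $\sqrt d$.

## V. Conclusion

We have determined the rate of gradient explosion in batch-normalized networks with linear activations and Gaussian weights, for batch sizes of order $\sqrt d$ and above. Enlarging the batch helps until $n=2\sqrt d$ and has no further effect on the rate. This gives the Gaussian counterpart of the bound for orthogonal weights in [4].

Our result has two main limitations. First, we take $d\to\infty$ at fixed $L/\sqrt d$ and then let this ratio grow. We have not proved that the limits can be exchanged, which would identify the Lyapunov exponent at fixed large width. Second, we treat only linear activations. These are optimal in mean-field theory, but we do not know whether they remain optimal for large batches.

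## Appendix A: Proof of Lemma III.1

Let $z_1,\dots,z_d$ be the rows of the weight matrix, and put

$$
q_i=\frac{z_i^\top Xz_i}{s},\qquad\xi_i=\frac{z_i^\top Dz_i}{2sq_i}.
$$

The new rows of $H$ and $\dot H$ are $H^\top z_i/\sqrt{dq_i}$ and $(\dot H-\xi_iH)^\top z_i/\sqrt{dq_i}$. The new $(i,j)$ entries of $X$, $D$ and $\Omega$ therefore equal $z_i^\top Bz_j/(d\sqrt{q_iq_j})$, where $B$ is respectively

$$
X,\qquad D-(\xi_i+\xi_j)X,\qquad\Omega-\xi_iM^\top-\xi_jM+\xi_i\xi_jX. \tag{A1}
$$

By linearity, we may take $O$ to be the normalized trace of a word with $m$ letters. Call the $m$ gaps between cyclically consecutive letters **corners**. Then $O'$ is $s^{-1}d^{-m}$ times a sum over assignments of indices in $\{1,\dots,d\}$ to the corners.

### 1. Removing the denominators

Let $R_\zeta=(I+2\zeta X/s)^{-1}$. Writing $q^{-j}$ as a Laplace transform gives, for every polynomial $\Phi$,

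$$
\mathbb E[q^{-j}\Phi(z)]=\int_0^\infty\mathbb E_{z\sim\mathcal N(0,R_\zeta)}[\Phi(z)]\,\mu_j(d\zeta),\qquad \mu_j(d\zeta)=\frac{\zeta^{j-1}}{(j-1)!}(\det R_\zeta)^{1/2}d\zeta .
$$

Since $\mathrm{Tr}\,X=s$, we have $(\det R_\zeta)^{1/2}=e^{-\zeta+b}$ with

$$
b\ge0,\qquad 0\le\zeta^2a/s-b\le\tfrac43\zeta^3\|X\|^2/s^2 .
$$

Concavity of the logarithm also gives $(\det R_\zeta)^{1/2}\le(1+\zeta/k)^{-k}$ whenever $0<k\le s/(2\|X\|)$.

Hence, once $s/\|X\|$ is large enough, each fixed moment of $\mu_j$ equals that of the Gamma$(j)$ law up to $O(a/s)$. The mass of $\mu_1$ is $1+2a/s+O(\|X\|^2/s^2)$. In particular,

$$
\mathbb E[zz^\top/q]=I+s^{-1}(2a-2X)+O(\Lambda^2/s^2) \tag{A2}
$$

in operator norm.

### 2. Power counting

In the rest of this appendix, orders of magnitude omit factors $C\Lambda^C$.

Expand (A1), and consider a term with $m-u$ distinct indices and $k$ factors $\xi$. Draw a vertex for each distinct index and an edge for each letter. Each factor $\xi_i$ adds a self-edge labelled $D$ at vertex $i$, with a coefficient $1/(2s)$ and one more power of $1/q_i$.

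Apply the mixture representation and Wick's formula at every vertex. Each pairing partitions the edges into closed trails, which we call **loops**. Each loop contributes a trace of its labels or their transposes, interlaced with contractions $R_\zeta$.

Every label is a sum of products of two factors chosen from $\sqrt sH$, $\sqrt s\dot H$ and their transposes. Both matrices have Frobenius norm $O(\sqrt s)$, and the first has operator norm $O(1)$. A loop containing $j$ factors $\dot H$ is therefore

$$
O\big(s^{\max(1,j/2)}\big). \tag{A3}
$$

In $\mathbb EO'$ we have $j\le2$, so every loop is $O(s)$. A loop consisting of a single $\xi$-edge is smaller, because $\mathrm{Tr}\,D=0$ gives

$$
\mathrm{Tr}(DR_\zeta)=-2\zeta\langle DXR_\zeta\rangle=O(\zeta). \tag{A4}
$$

Edge-disjoint closed trails are independent in the cycle space of a graph. The graph of letters is connected and has cycle rank $u+1$, so at most $u+1$ loops contain a letter. At most $\lfloor k/2\rfloor$ other loops have two or more edges. There are $d^{m-u}(1+O(s^{-2}))$ assignments with a given pattern of coincidences. Their total contribution therefore has order at most

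$$
s^{-1}\,d^{-u}\,s^{-k}\,s^{u+1+\lfloor k/2\rfloor}=s^{-u-\lceil k/2\rceil}. \tag{A5}
$$

### 3. The leading terms

Only four kinds of term can exceed order $s^{-2}$. After extracting a factor $s^{-1}$, they give the following rules for $\mathcal DO$. In the last three we first apply (A4), and then replace $R_\zeta$ by $I$ and $\mu_j$ by the Gamma law, at a cost $O(s^{-2})$.

1. **Distinct indices, no $\xi$.** By (A2), we obtain $O$ and, for each corner, an insertion of $2a-2X$.
2. **One coincidence, no $\xi$.** Only the pairing with two loops survives. For each unordered pair of corners, we cut the word at both and multiply the two normalized traces.
3. **Distinct indices, one $\xi$.** At its corner, Wick's formula gives
$$
\frac1{2s}\int\big[2R_\zeta DR_\zeta+\mathrm{Tr}(DR_\zeta)R_\zeta\big]\,\mu_2(d\zeta).
$$
Since Gamma$(2)$ has mean $2$, this inserts $D-2\theta(x)$.
4. **Distinct indices, two $\xi$.** The two factors must lie at the same corner and form their own loop. They contribute $2\,\mathrm{Tr}(D^2)/(4s^2)=\sigma/s$, so this inserts $\sigma$.

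Write $m_i=\langle X^i\rangle$. A string $X^k$ together with its two ends has $k+1$ corners. Rules 1 and 2, applied within it, replace $x^k$ by

$$
2(k+1)(a-x)x^k+\sum_{i=1}^k(k+1-i)\,m_i\,x^{k-i}=\mathcal Tx^k. \tag{A6}
$$

This proves the formula for $\nu$.

Rule 3 replaces each letter $D$ by $-DX-XD+4\theta(x)X$. This turns $\mathcal T$ into $\mathcal L$, and gives the formula for $\theta$ and the first term of $\Theta$. In $\Gamma$, cuts with one corner in each string give the rest of $\Theta$. Rule 4 applies when a string is empty, and gives $\sigma J$.

In $\alpha(P)$, rule 3 gives $-2\langle P(X)DM^\top\rangle+2\theta(x)\theta(P)$, and rule 4 gives $\sigma P(0)$. Substituting $M^\top=D-M$ yields the stated formula.

### 4. The variance

Expand $\mathrm{Var}\,O'$ as a sum of covariances over pairs of index assignments. Disjoint assignments contribute zero. For each pair of patterns, a fraction $O(1/d)$ of the assignments overlap, so their products of means total $O(s^{-2})$.

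It remains to bound the joint expectations of overlapping assignments. Their graph is connected, with $2m-u$ vertices and $u\ge1$. There are now two normalized traces, so (A5) becomes $s^{-1-u-\lceil k/2\rceil}$. There are at most four factors $\dot H$, so (A3) can cost one extra factor $s$ in total.

The result is $O(s^{-2})$ unless $u=1$, $k=0$ and there are two loops. In that case the loops are the two original words. Each contains at most two factors $\dot H$, so there is no extra cost and the term is again $O(s^{-2})$. ∎

## Appendix B: Proof of Proposition III.2

Fix a horizon of $Ts$ layers.

### 1. The operator norm

We first show that $\max_\ell m_k$ is tight for every $k$.

Let $\lambda_j$ be the nonzero eigenvalues of $HH^\top$. The next Gram matrix is an average of $d$ independent rank-one projections. Its mean has eigenvalues

$$
\lambda_j'=\int\frac{\lambda_j}{1+2\zeta\lambda_j}\,\mu_1(d\zeta).
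$$

Both sequences sum to one. As $\lambda_j$ increases, $\lambda_j'$ increases and $\lambda_j'/\lambda_j$ decreases. Thus $\lambda_j-\lambda_j'$ sums to zero and changes sign at most once, from negative to positive. It follows that $\sum_j(\lambda_j-\lambda_j')(\lambda_j+\lambda_j')\ge0$, and so

$$
\mathbb Ea'\le s\Big(\sum_j\lambda_j'^2+\frac1d\Big)\le a+\frac1s .
$$

The maximal inequality for nonnegative supermartingales now handles $m_2=a$.

For $k\ge3$, stop when one of $m_2,\dots,m_{k-1}$ exceeds a constant $B$. Before that time $\|X\|\le\sqrt{Bs}$, so the estimates on $\mu_j$ apply. In the expansion of $\mathbb Em_k'$, all matrices commute and are positive semidefinite. A loop with $j$ letters is therefore at most $sm_j$.

The terms with distinct indices total at most $(1+C/s)m_k$. By (A5), the others total at most $C(1+m_k)/s$, where $C=C(k,B)$. Hence $(1+2C/s)^{-\ell}(1+m_k)$ is a supermartingale until the stopping time, and tightness follows by induction.

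Since $\|X\|\le(sm_k)^{1/k}$, for every $\kappa>0$ we have $\max_\ell\|X\|\le s^\kappa$ with probability tending to one.

### 2. Tightness

Take finitely many observables, including $A$. Set $\Lambda=s^\kappa$ with $\kappa$ small, and stop when $\|X\|$ or $A$ exceeds $\Lambda$. By Lemma III.1 and Doob's inequality, the increment of each observable differs from $s^{-1}\sum\mathcal DO$ by $o(1)$ in probability, uniformly up to and including the stopping time.

Since $\langle DM\rangle=\sigma$ and $\theta(1)=0$,

$$
\mathcal DA=2aA-2\alpha(x)-\sigma. \tag{B1}
$$

Grönwall's inequality shows that $\max_\ell A$ is tight. The stopping time is therefore not reached, with probability tending to one.

Cauchy–Schwarz gives

$$
\theta(x^k)^2\le2\sigma m_{2k}\quad(k\ge1),\qquad \langle P(X)DM\rangle^2=\mathrm{Tr}\big(H^\top P(X)D\dot H\big)^2\le A\,\Gamma(xP^2,1). \tag{B2}
$$

In $\mathcal Tx^k$ and $\mathcal Lx^k$, the only term of degree above $k$ has a negative coefficient. We drop this term and apply Grönwall's inequality, first to $\sigma$, then inductively to $\Gamma(x^j,x^k)$, and then to $\alpha(x^k)$.

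All observables and all drifts are thus uniformly bounded in probability. The paths are tight, with Lipschitz limits, and the integrated equations pass to the limit. For $\alpha$ we pass to the limit after applying (B2).

### 3. Supports and uniqueness

Fix a limit path. Take $u_k$ to be $\nu(x^k)$, then $\Gamma(x^k,1)$, then $\alpha(x^k)$. Given the bounds for the preceding families, (A6) and (B2) show that

$$
\frac{du_k}{dt}\le C(k+1)\Big(u_k+\sum_{i=1}^km_iu_{k-i}\Big)+C^{k+1},
$$

with $C$ independent of $k$. We also have $\sum_{i=1}^ki^{-2}(k+1-i)^{-2}\le7(k+1)^{-2}$. Induction on $k$ therefore gives

$$
u_k(t)\le (R_0e^{C't})^{k+1}/(k+1)^2
$$

for large enough $R_0$ and $C'$. Hence the three measures have uniformly bounded supports.

Next, consider the variables $k^2m_k$ and $k^3\theta(x^{k-1})$, and give each degree $k$. They are bounded by $R^k$ for some $R\ge1$. The forward equation reads

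$$
\frac{dm_k}{dt}=2k(m_2m_k-m_{k+1})+\frac k2\sum_{i=1}^{k-1}m_im_{k-i},
$$

and the equation for $k\theta(x^{k-1})$ is its linearization. The derivative of a degree-$k$ variable is thus a polynomial of degree at most $k+2$, whose absolute coefficients sum to at most $Ck$. By the Leibniz rule, the same holds for monomials.

The $j$-th derivative is therefore at most $R^{k+2j}\prod_{i<j}C(k+2i)$. Each variable is consequently real analytic in $t$, and is determined by the initial data. This shows that $\nu_t$ is deterministic.

Every derivative of $\theta$ is linear in $\theta$, so (1) implies $\theta\equiv0$. Together with (B1) and (B2), this proves (2) for polynomials. The operator $\mathcal T$ is bounded from $C^2$ to $C^0$ on a compact interval containing the supports. Hence (2) extends to smooth test functions, including time-dependent ones by the chain rule. ∎

## Appendix C: Proof of Proposition III.3

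### 1. An equation for the ridge curve

We first check that $\sup_wF_t(w)=\rho$ for all $t$. By (4), $f$ decreases along characteristics, which gives the upper bound.

Forward characteristics exist until they reach $w=0$, since $Y$ stays positive in (4). On a bounded interval they satisfy $f(t)\ge f(0)-CY(0)$. As $w(0)\to\infty$, we have $f(0)\to\rho$. Moreover $Y(0)\le1$, and $Y(0)\to0$ if $\rho<\infty$. This gives the lower bound.

Since $\partial_wF_t>0$, we may write $Y=y_t(f)$ for $f\in[0,\rho)$. This function is positive and nonincreasing, with $y_t(0)=1$. If $\rho<\infty$, then $Y\le\rho/w$ shows that $y_t(f)\to0$ as $f\to\rho$, locally uniformly in $t$. Equation (4) becomes

$$
\partial_t\log y=2y'+2a(t)-f, \tag{C1}
$$

where the prime denotes $\partial_f$.

The function $y_*$ decreases to zero on $[0,r]$ and satisfies

$$
2y_*'+2a_*-f=0,\qquad (y_*')^2=y_*+a_*^2-1\ge y_* .
$$

We compare $y$ with an upper and a lower barrier. The unknown term $a(t)$ will cancel between the two comparisons.

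### 2. Two barriers

Fix a small $\delta>0$. Let $y_-=y_*-\delta^2$ on the part of $[0,r]$ where it is positive. There $y_-'\le-\delta$. Put $V(t)=\max y_-/y_t$, so that $V\ge1-\delta^2$.

At a maximizer, including $f=0$, we have $y'\ge y_-'/V$. The function $\log V$ is locally Lipschitz, and almost everywhere its derivative is the partial derivative at a maximizer. Thus (C1) gives

$$
\frac{d}{dt}\log V\le2(a_*-a)-2|y_-'|\,(1-V^{-1}). \tag{C2}
$$

For the upper barrier, use the interval $[0,\rho)$ if $\rho\le2$. Otherwise use $[0,2+\delta]$, with $2+\delta<\rho$. Define

$$
y_+(0)=1+3\delta^2,\qquad y_+'=\min(y_*',-\delta).
$$

On this interval $y_*\ge0$, $y_*'\le\delta/2$ and $y_*''=1/2$. Hence

$$
y_*+\tfrac34\delta^2\le y_+\le y_*+3\delta^2 .
$$

Put $U(t)=\max y_t/y_+$, so that $U\ge(1+3\delta^2)^{-1}$. When $\rho\le2$, the maximizers stay away from $\rho$ on bounded time intervals. At any maximizer other than $2+\delta$, we have $y'\le Uy_+'$, and so

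$$
\frac{d}{dt}\log U\le2(a-a_*)-2|y_+'|\,(U-1). \tag{C3}
$$

At $f=2+\delta$, we instead use $y'\le0$ and $a_*=1$ to obtain the bound $2(a-a_*)-\delta$.

The slopes of both barriers lie in $[-a_*,-\delta]$, and both logarithms are at least $-3\delta^2$. Adding the inequalities gives

$$
\frac{d}{dt}\log(UV)\le-\delta\min\{1,\log(UV)\}+C\delta^2,
$$

with $C$ independent of $\delta$. Therefore $\log U$ and $\log V$ are eventually at most $C'\delta$. Letting $\delta\to0$ shows that $y_t\to y_*$ locally uniformly on $[0,r)$. Since $F_t(w)$ solves $f=w\,y_t(f)$, it follows that $F_t\to F_*$.

### 3. Convergence of the mean

Integrate (C1) over $f\in[0,r/2]$ and over a time interval of fixed length $h$. The convergence of $y_t$ gives

$$
\frac1h\int_t^{t+h}a(u)\,du\to a_* .
$$

By (2a),

$$
\frac{da}{dt}=1-4\big(\nu(x^2)-a^2\big)\le1. \tag{C4}
$$

Thus $a(t)$ is at most $h$ above its average on $[t-h,t]$, and at most $h$ below its average on $[t,t+h]$. Since $h$ is arbitrary, $a(t)\to a_*$. ∎

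## Appendix D: Proof of Theorem IV.2

Let $\bar a=\sup_ta(t)$, which is finite by Proposition III.3. All constants below are deterministic, and may depend on $\nu_0$ and $\tau$.

### 1. The kernel

We have $\partial_wc=2a-F-w\,\partial_wF\le2a-F$. Together with (4), this gives

$$
\omega(u,t)\le\exp\int_u^t\big(2a(v)-f(v,t)\big)\,dv=\frac1{Y(u,t)}. \tag{D1}
$$

Since $\nu(x\psi^2)\le\min(a,Y/w)$, we obtain $K\le\min(a/Y^2,1/f)$. Equation (4) also gives

$$
Y\ge e^{-2\bar a}\quad\text{if }t-u\le1,\qquad f\ge2e^{-2\bar a}\quad\text{if }t-u\ge1. \tag{D2}
$$

Hence $K$ is uniformly bounded.

The functions $F_t$ are concave, so their derivatives converge to $\partial_wF_*$, locally uniformly for $w>0$. By continuous dependence for ordinary differential equations, $K(t-h,t)$ converges for each $h>0$. Its limit is the kernel computed with $a_*$ and $F_*$.

In that autonomous system, $w=f/y_*(f)$, and

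$$
\omega=\frac c2=\frac{1-f^2/4}{y_*(f)},\qquad \nu(x\psi^2)=-\partial_wY=\frac{(a_*-f/2)\,y_*(f)^2}{1-f^2/4},\qquad\frac{df}{dh}=2y_*(f).
$$

Thus $f(t-h,t)\to2g(h)$ and $K(t-h,t)\to K_*(h)$.

### 2. Growth of $\sigma$

We have $a(\tau)>0$. For $\tau=0$ this is assumed. At a zero with $\tau>0$, equation (C4) would give $da/dt=1$, contradicting $a\ge0$. Hence $\sigma(t)\ge K(\tau,t)>0$.

Fix $\beta>0$ and put $\tilde\sigma(t)=e^{-\beta t}\sigma(t)$. By dominated convergence,

$$
b(t):=\int_\tau^tK(u,t)\,e^{-\beta(t-u)}\,du\longrightarrow\int_0^\infty K_*(h)\,e^{-\beta h}\,dh .
$$

Equation (6) implies

$$
b(t)\min_{[\tau,t]}\tilde\sigma\le\tilde\sigma(t)\le C+b(t)\max_{[\tau,t]}\tilde\sigma .
$$

If $\beta>\gamma$, the limit of $b$ is below one, so $\tilde\sigma$ is bounded. If $\beta<\gamma$, then $b(t)>1$ for large $t$, so $\tilde\sigma$ cannot attain its running minimum at a large time. It is then bounded away from zero. Therefore

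$$
\sigma(t)=e^{\gamma t+o(t)},\qquad S(t):=1+\int_\tau^t\sigma=e^{\gamma t+o(t)}. \tag{D3}
$$

Integrating (2d) over $[t,t+1]$ now gives the lower bound

$$
A(t)\ge e^{-2\bar a}\int_t^{t+1}\sigma=e^{\gamma t+o(t)}. \tag{D4}
$$

### 3. The upper bound on $A$

Rotating the samples changes $H$ without changing $X$, so $\sigma$ does not directly control $A$. We need a further argument.

Fix $t$, follow the characteristic $w(u,t)$, and put $\chi=x\varphi^2$. By (2) and (3),

$$
\begin{aligned}
\frac{d}{du}\alpha(\varphi)&\le-\frac2w\alpha(\varphi)-2\Gamma(\varphi,1)+\sigma w+2\sqrt{A\,\Gamma(\chi,1)},\\
\frac{d}{du}\tfrac12\Gamma(\varphi,\varphi)&=-2\Gamma(\varphi,1)+\sigma(w-f).
\end{aligned}
$$

Since $df/du=-2f/w$ and $\Gamma(\varphi,\varphi)\ge0$, it follows that

$$
\frac{d}{du}\,\frac{\alpha(\varphi)-\frac12\Gamma(\varphi,\varphi)}{f}\le\sigma+\frac2f\sqrt{A\,\Gamma(\chi,1)} .
$$

The quotient equals $1$ at $u=\tau$ by (1), and it tends to $A(t)$ as $u\to t$. Cauchy–Schwarz gives

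$$
A(t)\le S(t)+2\Big(t\,I(t)\max_{[\tau,t]}A\Big)^{1/2},\qquad I(t)=\int_\tau^t\frac{\Gamma_u(\chi,1)}{f^2}\,du. \tag{D5}
$$

We claim that $I(t)\le e^{o(t)}S(t)$.

For $u\ge t-1$, (D2) gives $\chi/f^2\le x/Y^2\le Cx$. Equation (5) gives $\int_\tau^t\Gamma(x,1)\le CS(t)$, which handles this range.

For $u\le t-1$, $f$ is bounded below, so it suffices to bound $\int_\tau^t\Gamma(\chi,1)$. Since $\chi=\varphi-w\,\partial_w\varphi$, equation (3) yields

$$
(\partial_u+\mathcal L)\chi=-2+\big(2+\nu(\varphi^2)\big)\psi^2 .
$$

We have $\chi(0)=0$, so $J(\chi,\chi)=0$. Also, $\Gamma(\chi,\chi)$ vanishes at both $u=\tau$ and $u=t$. Integrating (2b) and using $\chi\le\varphi$ gives

$$
2\int_\tau^t\Gamma(\chi,1)\,du\le\int_\tau^t\big(2+\nu(\varphi^2)\big)\,\Gamma(\varphi,\psi^2)\,du. \tag{D6}
$$

We bound the two factors on the right in turn.

**The factor $\Gamma(\varphi,\psi^2)$.** Apply (7) with $P_v=\varphi_{v,t}-\varphi_{v,u}$ and $Q_v=N_v$. By (3), $P_v$ is annihilated by $\partial_v+\mathcal L$, and $P_u=\varphi_{u,t}$. We have

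$$
P_v(0)\le w(v,t),\qquad \nu_v(xP_v)=Y(v,u)-Y(v,t),\qquad w\,\nu(x\psi^2)\le Y .
$$

These give $J_v(P_v,N_v)\le\omega(v,t)\,Y(v,u)$.

Characteristics do not cross, so $f(\cdot,u)\le f(\cdot,t)$. As in (D1),

$$
\frac{\omega(v,t)}{\omega(u,t)}\,Y(v,u)\le\exp\int_v^u\big(f(v',u)-f(v',t)\big)\,dv'\le1 .
$$

Dividing (7) by $\omega(u,t)$, we conclude that $\Gamma_u(\varphi,\psi^2)\le S(u)$.

**The factor $\nu(\varphi^2)$ when $\rho\ge2$.** Here $a\to1$. For $v\le t-h$ we have $f(v,t)\ge f(t-h,t)$, which tends to $2g(h)$, and $g(h)\to1$ as $h\to\infty$. Thus (D1) gives $\sup_u1/Y(u,t)\le e^{o(t)}$. Since $f\le2t$,

$$
\nu(\varphi^2)\le w^2=f^2/Y^2\le e^{o(t)}
$$

uniformly in $u$.

**The factor $\nu(\varphi^2)$ when $\rho<2$.** From $\varphi^2=w^2\partial_w\varphi$ and (3),

$$
(\partial_u+\mathcal T)\varphi^2=\Big(\partial_wc-\frac{2c}{w}\Big)\varphi^2+2\chi\le-(2a-f)\varphi^2+2\varphi .
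$$

Since $f<\rho$, this gives

$$
\frac{d}{du}\nu(\varphi^2)\le-(2a-\rho)\,\nu(\varphi^2)+2\rho .
$$

We have $2a(u)>\rho$ for all large $u$, and $\nu_0(\varphi^2)\le\int x^{-2}d\nu_0<\infty$. Hence $\nu_u(\varphi^2)\le C(1+u)$.

In both cases, (D6) proves the claim. By (D3), we may choose a deterministic nondecreasing function $E(t)=e^{\gamma t+o(t)}$ that bounds both $S(t)$ and $tI(t)$. Applying (D5) at the time where $A$ is largest gives

$$
\max_{[\tau,t]}A\le6E(t). \tag{D7}
$$

### 4. Returning to the network

The bounds (D4) and (D7) are deterministic and hold for every limit point. Hence, for each sufficiently large $t$, the finite network satisfies

$$
e^{(\gamma-\varepsilon/2)t}\le A\le e^{(\gamma+\varepsilon/2)t}
$$

at layer $\lfloor ts\rfloor$, with probability tending to one.

Conditionally on the weights, $A$ is a positive semidefinite Gaussian quadratic form in $\dot W$, with mean $G$. Markov's inequality gives $A\le2G$ with conditional probability at least $1/2$. The Paley–Zygmund inequality gives $A\ge G/2$ with conditional probability at least $1/12$. So $G$ obeys the same bounds up to a factor of two, with probability tending to one. Increasing $t$ absorbs this factor. ∎

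## References

[1] S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

[2] S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.

[3] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019. arXiv:1902.08129.

[4] A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch, and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. ICLR, 2024. arXiv:2310.02012.

[5] H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. NeurIPS, 2020. arXiv:2003.01652.

[6] H. Daneshmand, A. Joudaki, and F. Bach. Batch normalization orthogonalizes representations in deep random networks. NeurIPS, 2021. arXiv:2106.03970.

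[7] A. Joudaki, H. Daneshmand, and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.

[8] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. Communications in Mathematical Physics 376, 2020.

[9] M. B. Li, M. Nica, and D. M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.

[10] A. Atanasov, J. A. Zavatone-Veth, and C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

[11] L. C. G. Rogers and Z. Shi. Interacting Brownian particles and the Wigner law. Probability Theory and Related Fields 95, 1993.

[12] P. Biane. Free Brownian motion, free stochastic calculus and random matrices. Fields Institute Communications 12, 1997.
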